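\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand\bR{\mathbb{R}}
\newcommand\bB{\mathbb{B}}
\newcommand\bS{\mathbb{S}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\frA{\mathfrak{A}}
\newcommand\frB{\mathfrak{B}}
\newcommand\bbeta{\bm{\beta}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Strategies and the Isaacs equation]
{On nonanticipating strategies and the dependence of the value
function on the representation of the Isaacs equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Krylov, the value function of a uniformly nondegenerate
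stochastic differential game in a domain depends only on the Isaacs
operator, provided that the terminal payoff is continuous and the game
has a barrier. We show that neither condition can be dropped, for any
Isaacs operator in dimension at least two, the Laplacian included. In one
example the domain is a ball and the payoff is a multiple of the
indicator of a closed set. In the other the payoff is smooth and the
domain is regular for the equation.

The cause is that the strategies of Fleming and Souganidis are
nonanticipating only at nonrandom times. Strategies that are
nonanticipating at stopping times give the expected values in the same
examples, so the two notions are not equivalent. We also construct a
degenerate game with smooth data in a smooth domain for which the dynamic
programming principle fails.
\end{abstract}

\maketitle

\section{Introduction}

The usual definition of the value of a stochastic differential game is
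due to Fleming and Souganidis \cite{FS}. One player selects a control
process. The other selects a strategy, which is a mapping from controls
to controls. If two controls agree almost surely up to a {\em
nonrandom\/} time, the responses to them must agree up to that time.

Buckdahn and Li \cite{BL} impose the same requirement at all {\em
stopping\/} times. For Lipschitz data in the whole space they show that
the values are those of \cite{FS}.

Krylov \cite{Kr} works with the strategies of \cite{FS} and with
uniformly nondegenerate processes stopped on leaving a domain. He proves
the dynamic programming principle and shows that the value function
depends on the game only through its Isaacs operator. An earlier
observation of this kind is in \'Swi{\c e}ch \cite{Sw}, and further
invariance results are in \cite{Kr14}. In \cite{Kr} the running payoff
may be merely measurable. At the boundary much more is required: the
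terminal payoff is continuous, and one barrier serves all pairs of
controls.

We ask whether these two conditions are needed for the Isaacs operator to
determine the value. For the Wiener process they play no role, since the
expected terminal payoff is its integral against harmonic measure. One
could therefore expect every game whose Isaacs operator is the Laplacian
to have that integral as its value.

This is not so. Theorem \ref{main} says that {\em every\/} game has an
enlargement, with the same Isaacs operator, in which the minimizing player
can avoid with probability one certain sets that cannot be avoided in the
original game. In particular, there is a uniformly nondegenerate game with
the following properties. Its coefficients are constant, both of its Isaacs
operators are the Laplacian, the terminal payoff is smooth, and the
Dirichlet problem has a positive classical solution. Yet its value
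function is identically zero.

Theorem \ref{positive} marks the limits of this effect. With a barrier it
does not occur for lower semicontinuous payoffs, and in our examples it
disappears if the strategies of \cite{BL} are used. To the best of our
knowledge, no game was known for which the definitions of \cite{FS} and
\cite{BL} give different values. Theorem \ref{dpp} shows that for
degenerate games the definition of \cite{FS} can also destroy the dynamic
programming principle.

Our argument has two parts. First we show that a set can be avoided by a
strategy as soon as it can be avoided against each control known in
advance. Here we use the prediction rule of Hardin and Taylor \cite{HT}.
It applies because a strategy sees the opponent's control as a whole
random process, and not just one of its paths. This feature was pointed out as
a practical drawback in Remark 2.5 of \cite{PTZ}; see \cite{CR} for a
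pathwise alternative. Then we add controls that leave the Isaacs operator
unchanged but are very effective against an opponent who does not react.
That such an opponent is at a disadvantage is known from Buckdahn's
example in \cite{PZ}. Enlarged control sets, with a penalty for using the
new controls, appear in Sections 5 and 6 of \cite{Kr}.

The results are stated in Section \ref{s2}. Section \ref{s3} contains
the construction of strategies and Section \ref{s4} that of the enlarged
game. The two assertions of Theorem \ref{main} are proved in Sections
\ref{s5} and \ref{s6}. Theorems \ref{positive} and \ref{dpp} are proved in
Sections \ref{s7} and \ref{s8}.

\section{Main results}\label{s2}

Fix integers $d_1\ge d\ge2$. Take any complete probability space with a
filtration $\{\cF_t\}$ of complete $\sigma$-fields and a
$d_1$-dimensional Wiener process $w_t$ relative to it. Coordinates in
$\bR^d$ carry upper indices. Let $\bS_\delta$ be the set of symmetric
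$d\times d$ matrices with eigenvalues in $[\delta,\delta^{-1}]$.

A {\em game\/} $\cG$ consists of separable metric spaces $A,B$ and Borel
functions $(\sigma,b,c,f)^{\alpha\beta}(x)$ on $A\times B\times\bR^d$.
Their values are, respectively, $d\times d_1$ matrices, vectors in
$\bR^d$, nonnegative numbers, and real numbers. Put $a=\sigma\sigma^*/2$
and
$$
L^{\alpha\beta}u=\tr(a^{\alpha\beta}D^2u)+b^{\alpha\beta}\cdot Du
-c^{\alpha\beta}u,\qquad
H[u]=\sup_{\alpha\in A}\inf_{\beta\in B}
[L^{\alpha\beta}u+f^{\alpha\beta}].
$$

\begin{assumption}\label{a1}
(i) For each $x$, the data are continuous in $\beta$, and continuous in
$\alpha$ uniformly in $\beta$.

(ii) The data are bounded by a constant $K_0$. Uniformly in
$\alpha,\beta$, the functions $\sigma,b$ are Lipschitz in $x$ and the
functions $c,f$ are uniformly continuous in $x$.

(iii) All values of $a$ belong to $\bS_\delta$ for some $\delta\in(0,1]$.
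\end{assumption}

Let $\frA$ and $\frB$ be the sets of progressively measurable processes
with values in $A$ and $B$. They are the controls of the first and the
second player. Two controls {\em agree up to\/} $\gamma$ if, with
probability one, they are equal for almost all $t\le\gamma$. Let $\bB$ be
the set of mappings $\bbeta:\frA\to\frB$ such that
\begin{equation}\label{na}
\alpha^1_\cdot,\alpha^2_\cdot\ \text{agree up to }\gamma
\quad\Longrightarrow\quad
\bbeta(\alpha^1_\cdot),\bbeta(\alpha^2_\cdot)\ \text{agree up to }\gamma
\end{equation}
for all constants $\gamma\ge0$. This is the class used in \cite{FS} and
\cite{Kr}. Let $\bB^*\subset\bB$ be the set of mappings satisfying
\eqref{na} for all stopping times, as in \cite{BL}.

Given $x$ and a pair of controls, define $x_t$ and $\phi_t$ by
$$
x_t=x+\int_0^t\sigma^{\alpha_s\beta_s}(x_s)\,dw_s
+\int_0^tb^{\alpha_s\beta_s}(x_s)\,ds,\qquad
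\phi_t=\int_0^tc^{\alpha_s\beta_s}(x_s)\,ds.
$$
The dependence on $x$ and the controls is shown at the signs $P$ and $E$.
Let $D$ be a bounded domain and $\tau$ the first exit time from $D$. By
Section 2.2 of \cite{Kr77}, for any Borel $F$ and any stopping time
$\gamma\le\tau$,
\begin{equation}\label{kr}
E\Big\{\int_\gamma^\tau|F(x_t)|\,dt\Bigm|\cF_\gamma\Big\}
\le N\|F\|_{L_d(D)},
\end{equation}
where $N$ depends only on $d,\delta,K_0$, and the diameter of $D$. In
particular, $E\tau$ is bounded uniformly in the controls. For a bounded
Borel function $g$ on $\partial D$ set
$$
v(x)=v[D,g](x)=\inf_{\bbeta\in\bB}\sup_{\alpha_\cdot\in\frA}
E_x^{\alpha_\cdot\bbeta(\alpha_\cdot)}
\Big[g(x_\tau)e^{-\phi_\tau}+\int_0^\tau f(x_t)e^{-\phi_t}\,dt\Big].
$$
Replacing $\bB$ with $\bB^*$ we obtain a function $v^*=v^*[D,g]\ge v$.

\begin{assumption}\label{a2}
There is a {\em barrier\/}, that is, a function $G\ge0$ of class
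$C(\bar D)\cap C^2_{loc}(D)$ that vanishes on $\partial D$ and satisfies
$L^{\alpha\beta}G\le-1$ in $D$ for all $\alpha,\beta$.
\end{assumption}

In a smooth domain this follows from Assumption \ref{a1}. Suppose that
both assumptions hold and $g$ is continuous. Then, by Theorem 2.1 of
\cite{Kr}, $v\in C(\bar D)$ and
\begin{equation}\label{DPP}
v(x)=\inf_{\bbeta\in\bB}\sup_{\alpha_\cdot\in\frA}
E_x^{\alpha_\cdot\bbeta(\alpha_\cdot)}
\Big[v(x_\gamma)e^{-\phi_\gamma}+\int_0^\gamma f(x_t)e^{-\phi_t}\,dt\Big]
\end{equation}
for any stopping times $\gamma\le\tau$, which may depend on the controls.
By Theorem 2.3 and Remark 2.4 of \cite{Kr}, $v$ depends only on $H$, $D$,
and $g$.

Call a Borel set $\Gamma\subset\partial D$ {\em avoidable\/} if for every
$x\in D$ there is a $\bbeta\in\bB$ such that
$$
P_x^{\alpha_\cdot\bbeta(\alpha_\cdot)}(x_\tau\in\Gamma)=0
\quad\text{for all }\alpha_\cdot\in\frA.
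$$
Let $U=\{|x|<1\}$. Objects belonging to a second game $\check\cG$ are
marked with a check.

\begin{theorem}\label{main}
Let $\cG$ satisfy Assumption \ref{a1}. There is a game $\check\cG$,
satisfying Assumption \ref{a1} with other constants, such that
$\check H=H$ and the following holds.

(i) Let $D=U$ and $\varepsilon\in(0,1)$. There is a closed set
$\Gamma\subset\partial D$ that is avoidable in $\check\cG$, although in
$\cG$
$$
P_x^{\alpha_\cdot\beta_\cdot}(x_\tau\in\Gamma)\ge1-\varepsilon
\quad\text{for all }\alpha_\cdot,\ \beta_\cdot,\text{ and }
|x|\le1-\varepsilon.
$$

(ii) There is a compact set $\Gamma\subset U$ such that
$D=U\setminus\Gamma$ is a domain with
$\partial D=\partial U\cup\Gamma$, the game $\cG$ has a barrier in $D$,
and $\Gamma$ is avoidable in $\check\cG$.
\end{theorem}

\begin{corollary}\label{cor}
In either case take $g=MI_\Gamma$ on $\partial D$. Then $\check v\ne v$
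if the constant $M$ is large enough. If $c=f=0$ and $M=1$, then
$\check v\equiv0$ in $D$, whereas $v(x)\ge1-\varepsilon$ for
$|x|\le1-\varepsilon$ in case (i), and $v(x)\to1$ as $x\to\Gamma$ in case
(ii).
\end{corollary}

Indeed, $\check v\le\sup|\check f|\,\sup E\tau$ in $D$, whatever $M$ is.
In case (ii), $v$ is continuous in $\bar D$ and equals $M$ on $\Gamma$. In
case (i), choose $T$ with $P(\tau>T)\le(1-\varepsilon)/2$ for all
controls. Then $v(0)\ge Me^{-K_0T}(1-\varepsilon)/2-N$ with $N$
independent of $M$.

In case (i) both games have barriers and $g$ is upper semicontinuous. In
case (ii), $g$ is the restriction of a smooth function, and the only
assumption of \cite{Kr} that fails is the existence of a barrier for
$\check\cG$.

To state the positive result, call a bounded $u\in C(D)$ a {\em
solution\/} if $u=v[D',u]$ in $D'$ for every smooth domain $D'$ with
$\bar D'\subset D$. By the results quoted above, this notion depends only
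on $H$, and $v[D,g]$ is a solution if $g$ is continuous and there is a
barrier.

\begin{theorem}\label{positive}
Let Assumption \ref{a1} hold.

(i) If $u$ is a solution and $\liminf_{x\to y}u(x)\ge g(y)$ for all
$y\in\partial D$, then $v^*\le u$.

(ii) If $u$ is a solution and $\limsup_{x\to y}u(x)\le g(y)$ for all
$y\in\partial D$, then $v^*\ge u$.

(iii) Let Assumption \ref{a2} hold as well. If $g$ is lower or upper
semicontinuous, then $v^*$ depends only on $H,D,g$. In the former case
$v=v^*$.
\end{theorem}

It follows that $\check v^*=v^*\ge v$ in both cases of Corollary
\ref{cor}. Hence the classes $\bB$ and $\bB^*$ give different values for
$\check\cG$.

\begin{remark}\label{lap}
Let $A$ and $B$ be one-point sets, let $a$ be the unit matrix, and let
$b,c,f$ vanish, so that $H=\Delta$. The game $\check\cG$ of Section
\ref{s4} then has coefficients independent of $x$, a finite set
$\check A$, and a compact set $\check B\supset B$. It satisfies the Isaacs
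condition, since the old control of the second player gives
$\inf\sup\check Lu\le\Delta u=\sup\inf\check Lu$. In case (ii) there is a
positive harmonic function $u\in C(\bar D)$ equal to $I_\Gamma$ on
$\partial D$. We have $\check v\equiv0$ and $\check v^*=u$ in $D$. If the
first player is the one who uses strategies, the value is at least $u$
(see Section \ref{s7}). So the lower and upper values in the sense of
\cite{FS} are different.
\end{remark}

Our last result concerns degenerate games.

\begin{theorem}\label{dpp}
There are a game in $\bR^4$ with bounded $C^\infty$ coefficients,
satisfying Assumption \ref{a1} (i), (ii) and the Isaacs condition, a
bounded $C^\infty$ domain $D\ni0$, and $g\in C_0^\infty(\bR^4)$ such that,
for $x=0$ and $\gamma=1\wedge\tau$, the left-hand side of \eqref{DPP} is
zero and the right-hand side is positive.
\end{theorem}

\begin{remark}
The strategy in Theorem \ref{dpp} is given by an explicit rule. Those in
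Theorem \ref{main} use a well-ordering of $\frA$, which the definition of
$\bB$ permits. We do not know whether they can be made explicit. We also
leave open whether \eqref{DPP} holds under Assumptions \ref{a1} and
\ref{a2} for all upper semicontinuous $g$.
\end{remark}

\section{Two auxiliary results}\label{s3}

Assumption \ref{a1} is in force in Sections \ref{s3}--\ref{s7}. We start
with a standard form of the support theorem.

\begin{lemma}\label{tube}
Let $\ell,\eta>0$ be constants and $\theta$ a stopping time. Let
$r\in(0,1]$ and $\psi:[0,1]\to\bR^d$ be $\cF_\theta$-measurable, where
$\psi(0)=0$ and $\psi$ has Lipschitz constant at most $\ell$. Then for any
controls, on $\{\theta<\infty\}$,
$$
P\big\{\sup_{t\le1}|x_{\theta+r^2t}-x_\theta-r\psi(t)|<\eta r
\bigm|\cF_\theta\big\}\ge p,
$$
where $p\in(0,1)$ depends only on $d,\delta,\ell,\eta$, and $\sup|b|$.
\end{lemma}

\begin{proof}
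The process $z_t=(x_{\theta+r^2t}-x_\theta)/r-\psi(t)$ has bounded drift
and diffusion matrix in $\bS_\delta$. Let $\zeta_t=\eta^2-|z_t|^2$. While
$\zeta_t>0$, the drift of $\zeta_t^2$ is at least
$$
8\delta|z_t|^2-N_1\zeta_t=8\delta\eta^2-N_2\zeta_t\ge-N_3\zeta_t^2.
$$
Hence $e^{N_3t}\zeta_t^2$, stopped when $\zeta_t$ first vanishes, is a
submartingale, and $p=e^{-N_3}$ will do.
\end{proof}

The next lemma turns responses to known controls into a strategy.

\begin{lemma}\label{predict}
Let a Borel set $\Gamma\subset\partial D$ lie in a surface $\Sigma$ that
is either a hyperplane or $\partial U$. Suppose that for any $x\in D$,
$s\ge0$, $\alpha_\cdot\in\frA$, and $\beta_\cdot\in\frB$ there is a
$\beta'_\cdot\in\frB$, equal to $\beta_\cdot$ on $[0,s)$, such that
\begin{equation}\label{resp}
P_x^{\alpha_\cdot\beta'_\cdot}(\tau>s,\ x_\tau\in\Gamma)=0.
\end{equation}
Then $\Gamma$ is avoidable.
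\end{lemma}

\begin{proof}
Fix $x\in D$. We first check that, for all controls and all $t\ge0$,
\begin{equation}\label{atom}
P(\tau=t,\ x_\tau\in\Gamma)=0.
\end{equation}
This is clear for $t=0$, so let $t>0$. Within distance $2r$ of any point
there is a point whose distance to $\Sigma$ is at least $r$. By Lemma
\ref{tube}, $P(x_t\in\Sigma\mid\cF_{t-r^2})\le1-p$ for small $r$. Since
the paths are continuous, the martingale convergence theorem shows that
the left-hand side tends to $I_{x_t\in\Sigma}$ as $r\downarrow0$. This
gives \eqref{atom}.

For each $(s,\alpha_\cdot,\beta_\cdot)$ select a control $\beta'_\cdot$ as
in the statement and call it $\mathcal R(s,\alpha_\cdot,\beta_\cdot)$. Fix
$\beta^*\in B$ and a well-ordering of $\frA$. Following \cite{HT}, let
$[\alpha_\cdot]^t$ be the least element of $\frA$ that agrees with
$\alpha_\cdot$ up to $t$.

Fix $\alpha_\cdot$. As $t$ grows, the set of controls agreeing with
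$\alpha_\cdot$ up to $t$ shrinks, so $t\mapsto[\alpha_\cdot]^t$ is
nondecreasing. Its level sets are therefore nonrandom intervals, possibly
single points. They partition $[0,\infty)$ and are well ordered from left
to right. A well-ordered subset of $\bR$ is countable, so there are
countably many of them. For such an interval $J$, let $s_J$ be its left
endpoint and $\alpha^J_\cdot$ the value of $[\alpha_\cdot]^t$ on $J$.

Define controls $\beta^J_\cdot$ by transfinite recursion. Let
$\beta^{<J}_\cdot$ be equal to $\beta^{J'}_\cdot$ on each interval $J'$
preceding $J$ and to $\beta^*$ at all other times. Put
$$
\beta^J_\cdot=\mathcal R(s_J,\alpha^J_\cdot,\beta^{<J}_\cdot),\qquad
\bbeta_t(\alpha_\cdot)=\beta^J_t\quad\text{for }t\in J.
$$
We only ever paste countably many controls along nonrandom intervals, so
all these processes belong to $\frB$.

If $\alpha^1_\cdot$ and $\alpha^2_\cdot$ agree up to a constant $T$, then
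$[\alpha^1_\cdot]^t=[\alpha^2_\cdot]^t$ for $t\le T$. The two partitions
then have the same trace on $[0,T]$, with the same $s_J$ and
$\alpha^J_\cdot$. By induction the corresponding controls $\beta^J_\cdot$
are the same. Thus $\bbeta\in\bB$.

For $t\in J$, the pairs $(\alpha_\cdot,\bbeta(\alpha_\cdot))$ and
$(\alpha^J_\cdot,\beta^J_\cdot)$ agree up to $t$ and so produce the same
trajectory on $[0,t]$. By \eqref{resp},
$$
P_x^{\alpha_\cdot\bbeta(\alpha_\cdot)}(s_J<\tau\le t,\ x_\tau\in\Gamma)=0.
$$
Countably many of the intervals $(s_J,t]$ cover $[0,\infty)$ except for
the countably many points $s_J$. To these points we apply \eqref{atom}.
\end{proof}

\section{An enlargement of the game}\label{s4}

Set $\kappa=\delta^2/(16d)$ and $\nu_0=4\delta\kappa/d$. Choose unit
vectors $e_1,\dots,e_m$ such that every unit vector is within $\kappa$ of
one of them. Let $C_j$ be the set of unit vectors within $\kappa$ of $e_j$
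or of $-e_j$. These objects depend only on $d$ and $\delta$.

\begin{lemma}\label{alg}
For every symmetric matrix $X$ there are $i\le m$ and
$\nu\in\{\nu_0,\nu_0^{-1}\}$ such that $\nu X\xi\cdot\xi\ge\tr(aX)$ for all
$\xi\in C_i$ and $a\in\bS_\delta$.
\end{lemma}

\begin{proof}
We may assume that $X$ has operator norm one. Let $\lambda$ be its largest
eigenvalue. If $\lambda\ge8\kappa$, take $e_i$ within $\kappa$ of a
corresponding unit eigenvector. Then
$X\xi\cdot\xi\ge\lambda-4\kappa\ge4\kappa$ on $C_i$, while
$\tr(aX)\le d/\delta$. So $\nu=\nu_0^{-1}$ works. If $\lambda<8\kappa$,
then $-1$ is an eigenvalue and
$\tr(aX)\le-\delta+8d\kappa/\delta=-\delta/2\le-\nu_0$. So $\nu=\nu_0$
works with any $i$.
\end{proof}

Take a constant $\Lambda\ge1$, to be chosen later. Let
$$
\check A=A\times\{1,\dots,m\}\times\{\nu_0,\nu_0^{-1}\}
\times\{1,(1+\Lambda)^{-1}\},
$$
with points $\check\alpha=(\alpha,i,\nu,\mu)$. Let $\check B$ be the
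disjoint union of $B$ and the sets $B\times\{j\}\times C_j$, $j\le m$. If
the second player uses $\beta\in B$, the data of $\check\cG$ are
$(\sigma,b,c,f)^{\alpha\beta}$. If that player uses $(\beta,j,\xi)$, they
are given by
\begin{equation}\label{new}
\check a=\mu\,(a^{\alpha\beta}+\Lambda I_{i=j}\,\nu\,\xi\xi^*),\qquad
(\check b,\check c,\check f)=\mu\,(1+\Lambda I_{i=j})(b,c,f)^{\alpha\beta},
\end{equation}
and $\check\sigma$ is $(2\check a)^{1/2}$ followed by $d_1-d$ zero
columns. The square root is Lipschitz on every $\bS_{\delta'}$, so
$\check\cG$ satisfies Assumption \ref{a1}. Below, $\delta$ and $K_0$ always
refer to $\cG$.

\begin{lemma}
We have $\check H=H$.
\end{lemma}

\begin{proof}
Since $B\subset\check B$, we have $\check H\le H$. Now fix $u,x,\alpha$.
Put $F^\beta=(L^{\alpha\beta}u+f^{\alpha\beta})(x)$ and
$F=\inf_\beta F^\beta$. Take $i,\nu$ from Lemma \ref{alg} with
$X=D^2u(x)$. Take $\mu=1$ if $F\ge0$ and $\mu=(1+\Lambda)^{-1}$ if $F<0$.
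Against any $(\beta,j,\xi)$ this choice yields
$$
(\check Lu+\check f)(x)\ge\mu(1+\Lambda I_{i=j})F^\beta
\ge\mu(1+\Lambda I_{i=j})F\ge F.
$$
Against $\beta\in B$ it yields $F^\beta\ge F$. Hence $\check H\ge H$.
\end{proof}

A second player who guesses $i$ correctly can move the state almost along
a straight line. To make this precise, fix $\eta\in(0,1]$ and $R\ge1$, and
put $h=\delta\eta^2/(48dm)$. For $y\in\bR^d$, $r>0$, a unit vector $\xi$,
and $l\in[r/2,Rr]$, consider the cylinder
$$
Q(y,r,\xi,l)=\{y+\lambda\xi+y':\ -12mRr<\lambda<l,\ y'\perp\xi,\
|y'|<\eta r\}.
$$
Its {\em front base\/} is the part of its boundary where $\lambda=l$.

Fix $\beta^*\in B$ and a control $(\alpha_t,i_t,\nu_t,\mu_t)$ of the first
player. Suppose that the control of the second player is defined up to a
finite stopping time $\theta$. Let $r>0$, $\xi_j\in C_j$, and
$l_j\in[r/2,Rr]$, $j\le m$, be $\cF_\theta$-measurable. Define $\bar\theta$
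by
$$
\int_\theta^{\bar\theta}\mu_t\,dt=hr^2.
$$
By {\em flight number\/} $j$ we mean using $(\beta^*,j,\xi_j)$ from time
$\theta$ until $\bar\theta$ or the exit from $Q(x_\theta,r,\xi_j,l_j)$,
whichever comes first. The flight {\em succeeds\/} if it ends on the front
base. The $m$ flights are alternative continuations against the same
control of the first player.

\begin{lemma}\label{flight}
There is a $\Lambda_0=\Lambda_0(d,\delta,\eta,R)$ such that, for every
$\Lambda\ge\Lambda_0$, there is a constant $r_1>0$ for which, on
$\{r\le r_1\}$,
$$
\sum_{j=1}^mP\{\text{flight number $j$ succeeds}\mid\cF_\theta\}\ge1/2.
$$
\end{lemma}

\begin{proof}
All probabilities and expectations below are conditional on
$\cF_\theta$. The events
$$
\Omega_j=\Big\{\int_\theta^{\bar\theta}I_{i_t=j}\,\mu_t\,dt
\ge hr^2/m\Big\},\quad j\le m,
$$
cover the sample space. It therefore suffices to show that each of the
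three ways in which flight $j$ can fail on $\Omega_j$ has probability at
most $1/(6m)$.

During the flight the drift contributes at most $(1+\Lambda)K_0hr^2$ to
the displacement. Choose $r_1$ so that this is at most $\eta r/2$ for
$r\le r_1$.

By \eqref{new}, the martingale part of the component of $x_t-x_\theta$
orthogonal to $\xi_j$ has second moment at most $2d\delta^{-1}hr^2$. So
the probability of ending on the lateral surface is at most
$8dh/(\delta\eta^2)=1/(6m)$.

Let $\zeta$ be the value of $\xi_j\cdot(x_t-x_\theta)$ at the end of the
flight. The variable $Rr-\zeta$ is nonnegative, has mean at most $2Rr$,
and exceeds $12mRr$ on the back base. So the probability of ending there
is at most $1/(6m)$.

Finally, during the flight the martingale part of
$\xi_j\cdot(x_t-x_\theta)$ is bounded by $13mRr$. Its expected quadratic
variation is thus at most $(13mRr)^2$. If $\Omega_j$ occurs and the flight
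lasts until $\bar\theta$, the quadratic variation is at least
$2\Lambda\nu_0hr^2/m$. For large $\Lambda$ this also has probability at
most $1/(6m)$.
\end{proof}

We now perform flights one after another. Let $\Lambda\ge\Lambda_0$ and
$0<r_0\le r_1$. Let $\Sigma\subset\partial D$ be compact and put
$\rho(y)=\dist(y,\Sigma)$. Suppose that, for $y\in D$ with $\rho(y)\le r_0$
and $j\le m$, we have Borel functions $\xi_j(y)\in C_j$ and
$l_j(y)\in[\rho(y)/2,R\rho(y)]$ such that the closure of
$$
Q_j(y):=Q(y,\rho(y),\xi_j(y),l_j(y))
$$
lies in $D$.

Take $x\in D$, $s\ge0$, a pair of controls in $\check\cG$, and a sequence
$\mathbf j=(j_1,j_2,\dots)$ in $\{1,\dots,m\}$. We redefine the control of
the second player from time $\theta_0=s$ on. On $\{\tau>s\}$, step $n$
starts at $\theta_{n-1}$, ends at a time denoted by $\theta_n$, and is of
one of two kinds.
\begin{itemize}
\item If $\rho(x_{\theta_{n-1}})\le r_0$, it is flight number $j_n$ in
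$Q_{j_n}(x_{\theta_{n-1}})$.
\item Otherwise it is a {\em wait\/}: the player uses $\beta^*$ until
$\rho(x_t)=r_0/2$ or $x_t\in\partial D$.
\end{itemize}
If a wait ends on $\partial D$, no more steps are made. At all times
$t\ge s$ not covered by the steps, the player uses $\beta^*$.

\begin{lemma}\label{steps}
The nonrandom sequence $\mathbf j$ can be chosen so that, almost surely on
$\{\tau>s,\ x_\tau\in\Sigma\}$, there are infinitely many steps, all but
finitely many of them are flights, $\theta_n\uparrow\tau$, and the set of
$n$ for which step $n$ is a successful flight has lower density at least
$1/(2m)$.
\end{lemma}

\begin{proof}
Let the $j_n$ be independent and uniformly distributed, and work on the
product of their probability space with the original one. The first $n$
steps depend on $\mathbf j$ only through $j_1,\dots,j_n$, so they are
jointly measurable. Put $I_n=0$ if step $n$ is an unsuccessful flight, and
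$I_n=1$ otherwise. The control of the first player does not depend on
$\mathbf j$. Hence, by Lemma \ref{flight}, the conditional expectation of
$I_n$ given $j_1,\dots,j_{n-1}$ and $\cF_{\theta_{n-1}}$ is at least
$1/(2m)$. By the law of large numbers for bounded martingale differences,
\begin{equation}\label{lln}
\liminf_{n\to\infty}(I_1+\dots+I_n)/n\ge1/(2m)\quad\text{(a.s.)}.
\end{equation}
By Fubini's theorem we can fix a $\mathbf j$ for which \eqref{lln} holds
$P$-almost surely.

A flight ends in $D$, and a wait ends away from $\Sigma$. So on the event
in question the steps never terminate, and $\theta_n<\tau<\infty$. Each
wait changes $\rho(x_t)$ by at least $r_0/2$. Since the path is uniformly
continuous on $[0,\tau]$, there are only finitely many waits, and
\eqref{lln} gives the assertion about density. Finally, $x_{\theta_n}$
converges, and a successful flight from $y$ moves the state by at least
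$\rho(y)/2$. Hence the limit lies in $\Sigma$ and $\theta_n\uparrow\tau$.
\end{proof}

In each of the next two sections we choose $\eta$ and $R$ depending only
on $d,\delta,K_0$. The game $\check\cG$ of Theorem \ref{main} is the one
above, with any $\Lambda$ exceeding both resulting values of $\Lambda_0$.

We will use two elementary facts. For nonzero vectors $y,y'$,
\begin{equation}\label{dir}
\big|\,y/|y|-y'/|y'|\,\big|\le2|y-y'|/|y'|.
\end{equation}
Also, for any unit vector $\mathbf n$ and any $j$ there are
$e\in\{e_j,-e_j\}$ and a unit vector $\xi'$ with
\begin{equation}\label{trans}
|\xi'-e|\le\kappa/2,\qquad\xi'\cdot\mathbf n\ge\kappa/5.
\end{equation}
To see this, choose the sign so that $e\cdot\mathbf n\ge0$ and normalize
$e+\kappa\mathbf n/4$.

\section{Proof of assertion (i) of Theorem \ref{main}}\label{s5}

Here $D=U$, $\Sigma=\partial U$, and $\rho(y)=1-|y|$ in $D$. We show that
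exit distributions in $\cG$ do not charge sets of small dimension, while
flights steer the exit point into a fixed set of that kind.

{\em Step 1: the game $\cG$.} There is a $\chi=\chi(d,\delta,K_0)>0$ such
that, for all controls, $z\in\partial U$, $|x|\le1-\varepsilon$, and $r>0$,
\begin{equation}\label{frost}
P_x(|x_\tau-z|\le r)\le N_\varepsilon r^\chi.
\end{equation}
Indeed, let $2^{-k}<\varepsilon$ and let $\gamma_k$ be the first time when
$|x_t-z|=2^{-k}$. Join $x_{\gamma_k}$ to $(1+2^{-k})z$ by an arc of a great
circle on the sphere $|y-z|=2^{-k}$. By Lemma \ref{tube}, with conditional
probability at least $p$ the process follows this arc to within
$2^{-k-2}$. In that case it leaves $U$ before $\gamma_{k+1}$. Thus
$P(\gamma_{k+1}\le\tau)\le(1-p)P(\gamma_k\le\tau)$, and \eqref{frost} holds
with $2^{-\chi}=1-p$.

{\em Step 2: the cylinders.} Put $R=6/\kappa$. Take $q\in(0,1/2]$, to be
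fixed in Step 3, and put $\eta=q/(8R)$. Take $r_0\le r_1$ with
$26mR^2r_0\le1$. For $k\ge0$ let $\mathcal N_k$ be a maximal subset of
$\partial U$ whose points are at least $\kappa2^{-k}/16$ apart.

Let $y\in U$ with $r=\rho(y)\le r_0$, and define $k=k(y)$ by
$2^{-k-1}<r\le2^{-k}$. Given $j$, take $\xi'$ from \eqref{trans} with
$\mathbf n=y/|y|$. The ray from $y$ in the direction $\xi'$ meets
$\partial U$ at a point $z'$ with $r\le|z'-y|\le5r/\kappa$. Some
$z\in\mathcal N_k$ is within $\kappa r/8$ of $z'$. By \eqref{dir},
$$
\xi:=(z-y)/|z-y|\in C_j,\qquad r\le|z-y|\le Rr.
$$
Enumerate $\mathcal N_k$ and let $z=z_j(y)$ be its first point with these
two properties. Put $\xi_j(y)=\xi$ and $l_j(y)=|z-y|-qr$.

We have $1-|z-\lambda\xi|^2=\lambda(2\xi\cdot z-\lambda)$. For
$\lambda=|z-y|$ the left-hand side is at least $r$, whence
$2\xi\cdot z\ge1/R$. Therefore,
$$
1-|z-\lambda\xi|\ge\lambda/(4R)\quad\text{for }0\le\lambda\le1/(2R).
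$$
Every $\tilde y\in\bar Q_j(y)$ is within $\eta r$ of a point
$z-\lambda\xi$ with $qr\le\lambda\le13mRr$, and
$\eta r\le\lambda/(8R)$. Hence $\tilde y\in U$,
$\rho(\tilde y)\ge\lambda/(8R)$, and $|\tilde y-z|\le2\lambda$. It follows
that
\begin{equation}\label{geo}
|\tilde y-z|\le16R\rho(\tilde y),\qquad
qr/(8R)\le\rho(\tilde y)\le26mRr,
\end{equation}
and that $\rho(\tilde y)\le2qr$ on the front base.

{\em Step 3: the exit points.} Consider pairs $(k,z)$ with
$z\in\mathcal N_k$. Call $(k',z')$ a {\em successor\/} of $(k,z)$ if
$$
|k'-k|\le1+\log_2(26mR/q),\qquad|z'-z|\le17R\,2^{-k'}.
$$
Each pair has at most $S=N\log(1/q)$ successors, where $N=N(d,\delta)$.
Fix $q$ so small that
\begin{equation}\label{q}
26mR\,q^{1/(2m)}<q^{1/(3m)},\qquad Sq^{\chi/(4m)}<1.
\end{equation}
Let $Z_n(k,z)$ be the union of the open balls of radius $q^{n/(4m)}$
centered at the points $z'$ of the successors of $(k,z)$ in the $n$th
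generation. There are at most $S^n$ such balls. Put
$$
Z=\bigcup_{(k,z)}\ \bigcup_{n'\ge1}\ \bigcap_{n\ge n'}Z_n(k,z).
$$
The unions are countable. By the second inequality in \eqref{q}, we can
cover $Z$ by open balls centered on $\partial U$ such that the sum of the
$\chi$th powers of their radii is less than $\varepsilon/N_\varepsilon$.
Let $\Gamma$ be the part of $\partial U$ outside these balls. It is closed,
and \eqref{frost} gives the assertion about $\cG$.

Now take $x$, $s$, and a pair of controls in $\check\cG$, and redefine the
control of the second player as in Lemma \ref{steps}. On $\{\tau>s\}$, for
large $n$ put
$$
y_n=x_{\theta_n},\quad\rho_n=\rho(y_n),\quad k_n=k(y_n),\quad
z_n=z_{j_{n+1}}(y_n).
$$
By \eqref{geo},
$$
|z_{n+1}-z_n|\le|z_{n+1}-y_{n+1}|+|y_{n+1}-z_n|\le17R\rho_{n+1},
$$
and $(k_{n+1},z_{n+1})$ is a successor of $(k_n,z_n)$. Every flight
multiplies $\rho$ by at most $26mR$, and a successful one by at most $2q$.
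By Lemma \ref{steps} and the first inequality in \eqref{q},
$\rho_n\le q^{n/(3m)}$ for large $n$. Since $z_n\to x_\tau$, we get
$|x_\tau-z_n|<q^{n/(4m)}$ for large $n$. Hence $x_\tau\in Z$ almost surely
on $\{\tau>s\}$. This is \eqref{resp}, and $\Gamma$ is avoidable by Lemma
\ref{predict} applied to $\check\cG$. \qed

\section{Proof of assertion (ii) of Theorem \ref{main}}\label{s6}

Put $\ell_0=1/(2d)$ and take $q\in(0,1/3]$, to be fixed in Step 1. Let
$\mathcal C$ be the Cantor set obtained from $[0,\ell_0]$ by repeatedly
removing from each interval its open middle part of relative length $q$.
We call the closed intervals arising in this construction {\em basic\/}.
Set
$$
\Gamma=\mathcal C\times[0,\ell_0]^{d-2}\times\{0\},\qquad
D=U\setminus\Gamma,\qquad\rho(y)=\dist(y,\Gamma).
$$
Then $\Gamma\subset\{|x|\le1/2\}$, the set $D$ is a domain, and
$\partial D=\partial U\cup\Gamma$.

{\em Step 1: a barrier for $\cG$.} Consider any It\^o process starting at
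$x\in D$ with diffusion matrix in $\bS_\delta$ and drift bounded by $K_0$.
The proof of Lemma \ref{tube} applies to it, and so does \eqref{kr}.

Suppose that at a stopping time the process is at $y$, with
$0<r=\rho(y)\le\ell_0$. A nearest point of $\Gamma$ belongs to a
$(d-1)$-dimensional cube in $[0,\ell_0]^{d-1}\times\{0\}$ whose side is
between $r/3$ and $r$ and whose first factor is a basic interval. On this
cube $\rho\le qr$. Consider the broken line going from $y$ to the point at
height $r$ above the center of the cube, and then straight down to height
$-r$. A continuous path following it to within $r/8$ crosses the cube and
keeps $\rho$ below $N_1r$, where $N_1=d+6$. By Lemma \ref{tube}, with
conditional probability at least $p=p(d,\delta,K_0)$, the function
$\rho(x_t)$ reaches $qr$ before it reaches $N_1r$.

Choose $\chi>0$ and then $q$ so that $(1-p)N_1^\chi+q^\chi\le1$. Let
$\gamma_0=0$ and $\rho_n=\rho(x_{\gamma_n})$, where $\gamma_{n+1}$ is the
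first time after $\gamma_n$ when $\rho(x_t)$ equals $q\rho_n$ or
$N_1\rho_n$. Take $\varepsilon\in(0,\ell_0]$ and stop the sequence
$\rho_n^\chi$ as soon as $\rho_n>\varepsilon$. The result is a nonnegative
supermartingale. So stopping occurs with probability at most
$(\rho(x)/\varepsilon)^\chi$.

If stopping does not occur, then $\rho_n$ converges (a.s.), and the limit
can only be zero. In that case the process stays in the bounded set
$\{\rho\le N_1\varepsilon\}$ until $\lim\gamma_n$. This time is therefore
finite, and at this time the process is in $\Gamma$. By \eqref{kr}, the
expected time spent in $\{\rho\le N_1\varepsilon\}$ before $\tau$ is at
most $N\varepsilon^{1/d}$. Consequently,
$$
E_x\tau\le N\varepsilon^{1/d}+N(\rho(x)/\varepsilon)^\chi.
$$
Thus $E_x\tau\to0$ as $x\to\Gamma$, uniformly over all processes under
consideration. The same holds as $x\to\partial U$, since the sphere is
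smooth.

Take smooth domains $D_n\uparrow D$ with $\bar D_n\subset D$. Let $G_n$ be
the classical solution of the Bellman equation
$$
\sup\{\tr(aD^2G_n)+b\cdot DG_n:\ a\in\bS_\delta,\ |b|\le K_0\}=-1
$$
in $D_n$ with zero boundary data (see \cite{Kr85}). Then $G_n(x)$ is the
supremum of the expected exit times from $D_n$ of the above processes (see
\cite{Kr77}). Hence $G_n$ increases to a bounded function $G\ge0$ that
tends to zero at $\partial D$. By the interior Evans--Krylov estimates,
$G\in C^2_{loc}(D)$ and $G$ satisfies the same equation. Since $c\ge0$, it
is a barrier for $\cG$.

{\em Step 2: lines missing $\Gamma$.} Every interval of length
$\ell\le\ell_0$ contains an open interval of length $q\ell/9$ disjoint from
$\mathcal C$. This is clear if its middle third misses $\mathcal C$.
Otherwise it contains a basic interval of length at least $\ell/9$, and we
take the part removed from the latter.

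Put $\eta=10^{-4}q\kappa^2$. We claim that, for every $y$ with
$0<r=\rho(y)\le\ell_0$ and every $j$, there is a $\xi\in C_j$ such that
\begin{equation}\label{clear}
|\xi^d|>\kappa/8,\qquad\dist(y+\bR\xi,\Gamma)>2\eta r.
\end{equation}
If the line $y+\bR\xi$ meets $\{x^d=0\}$ at $z$, its distance to $\Gamma$
is at least $|\xi^d|\rho(z)$. So it suffices to have $|\xi^d|>\kappa/8$ and
$\rho(z)\ge q\kappa r/540$.

Take $\xi'$ from \eqref{trans}, with $\mathbf n$ the last basis vector,
and let $z'$ be the corresponding crossing point. If $|z'-y|\le r/2$, then
$\rho(z')\ge r/2$ and $\xi=\xi'$ works. Otherwise, change the first
coordinate of $z'$ by at most $\kappa r/60$ to get a point $z$ with
$\rho(z)\ge q\kappa r/540$. By \eqref{dir}, the line through $y$ and $z$
has a unit direction vector $\xi$ with $|\xi-\xi'|\le\kappa/15$. Then
$\xi\in C_j$ and $\xi^d\ge2\kappa/15>\kappa/8$, which proves the claim.

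{\em Step 3: avoiding $\Gamma$.} The inequalities in \eqref{clear} are
strict. We can therefore define $\xi_j(y)$ as the first vector satisfying
them in a fixed dense sequence in $C_j$. Choose $R\ge32/\kappa$ so large
that
\begin{equation}\label{R}
\eta\,(\kappa R/16)^{1/(2m)}>1,
\end{equation}
and put $l_j(y)=Rr$. On $\bar Q_j(y)$ we have $\rho\ge\eta r$. Since
$|y^d|\le r$, on the front base we have
$$
\rho\ge|x^d|\ge\kappa Rr/8-2r\ge\kappa Rr/16.
$$
If $r_0\le r_1\wedge\ell_0$ is small enough, then $\bar Q_j(y)\subset D$
whenever $r\le r_0$.

Apply Lemma \ref{steps} with $\Sigma=\Gamma$. By \eqref{R}, almost surely
on $\{\tau>s,\ x_\tau\in\Gamma\}$ we have $\rho(x_{\theta_n})\to\infty$.
Since $D$ is bounded, this event has probability zero. Thus \eqref{resp}
holds, and $\Gamma$ is avoidable in $\check\cG$ by Lemma \ref{predict}.
\qed

\section{Proof of Theorem \ref{positive}}\label{s7}

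We use the verification method of \cite{Sw} and \cite{Kr}, freezing the
state at stopping times. In Section 7 of \cite{Kr} it is shown that, for a
smooth bounded domain $D'$ and $g\in C^2(\bR^d)$, there are functions
$u_{\pm K}\in W^2_d(D')\cap C(\bar D')$ that converge uniformly to
$v[D',g]$ as $K\to\infty$ and satisfy $H[u_K]\le0\le H[u_{-K}]$ (a.e.).

Fix $x\in D$ and $\varepsilon>0$. Take smooth domains $D_n\uparrow D$ with
$x\in D_1$ and $\bar D_n\subset D_{n+1}$. Let $\tau_n$ be the first exit
time from $D_n$ and $\tau_0=0$. Since $u=v[D_n,u]$ in $D_n$, by smoothing
first the boundary data and then $u_{\pm K}$ we obtain
$u_n^\pm\in C^2(\bar D_n)$ with
$$
|u_n^\pm-u|\le\varepsilon2^{-n}\ \text{in }\bar D_n,\qquad
\|(\pm H[u_n^\pm])_+\|_{L_d(D_n)}\le\varepsilon2^{-n}.
$$
Put $F_{n,\pm}^{\alpha\beta}=L^{\alpha\beta}u_n^\pm+f^{\alpha\beta}$.
Choose $\epsilon_n>0$ so that all these functions change by at most
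$\varepsilon$ between points of $\bar D_n$ at distance at most
$\epsilon_n$.

Let $\theta_0=0$. If $\tau_{n-1}\le\theta_k<\tau_n$, let $\theta_{k+1}$ be
the first time after $\theta_k$ when $|x_t-x_{\theta_k}|=\epsilon_n$ or
$x_t\in\partial D_n$. By continuity of the paths, only finitely many
$\theta_k$ precede each $\tau_n$, so that $\theta_k\uparrow\tau$. Fix dense
sequences in $A$ and $B$. After $\tau$, the controls constructed below are
equal to a fixed point.

(i) Given $\alpha_\cdot$, define $\beta_t$ successively on the intervals
$[\theta_k,\theta_{k+1})$ as the first $\beta$ in the dense sequence for
which
$$
F_{n,+}^{\alpha_t\beta}(x_{\theta_k})\le H[u_n^+](x_{\theta_k})+\varepsilon.
$$
Suppose that two controls of the first player agree up to a stopping time.
By pathwise uniqueness and induction on $k$, so do the trajectories and
the responses. We have thus defined an element of $\bB^*$. For
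$t\in[\tau_{n-1},\tau_n)$,
$$
F_{n,+}^{\alpha_t\beta_t}(x_t)\le H[u_n^+](x_t)+3\varepsilon.
$$
Apply It\^o's formula to $u_n^+(x_t)e^{-\phi_t}$ on each of these
intervals, add the results, and use \eqref{kr}. This gives
$$
E\Big[u(x_{\tau_n})e^{-\phi_{\tau_n}}
+\int_0^{\tau_n}f(x_t)e^{-\phi_t}\,dt\Big]\le u(x)+N\varepsilon,
$$
with $N$ independent of $n$, $\varepsilon$, and $\alpha_\cdot$. By Fatou's
lemma, $v^*(x)\le u(x)+N\varepsilon$.

(ii) Now let the first player use on $[\theta_k,\theta_{k+1})$ the first
$\alpha$ in the dense sequence for which
$$
\inf_\beta F_{n,-}^{\alpha\beta}(x_{\theta_k})
\ge H[u_n^-](x_{\theta_k})-\varepsilon.
$$
Given $\bbeta\in\bB^*$, such a control is built as follows. Let
$\alpha^k_\cdot$ be the control that keeps forever the value chosen at
$\theta_k$. Find $\theta_{k+1}$ and $x_{\theta_{k+1}}$ from the pair
$(\alpha^k_\cdot,\bbeta(\alpha^k_\cdot))$, and switch to the new value at
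$\theta_{k+1}$ to get $\alpha^{k+1}_\cdot$. Let $\alpha_\cdot$ coincide
with $\alpha^k_\cdot$ before $\theta_{k+1}$ for every $k$. By \eqref{na} at
the stopping time $\theta_{k+1}$, the controls $\bbeta(\alpha_\cdot)$ and
$\bbeta(\alpha^k_\cdot)$ agree up to that time. Hence the pair
$(\alpha_\cdot,\bbeta(\alpha_\cdot))$ obeys the rule. This is the step that
is unavailable for $\bbeta\in\bB$.

The computation in (i), with the inequalities reversed, shows that the
payoff is at least $u(x)-N\varepsilon$. The same rule also defines a
strategy of the first player with this guarantee, as claimed in Remark
\ref{lap}.

(iii) Take uniformly bounded continuous functions $g_n$ converging
monotonically to $g$, and put $v_n=v[D,g_n]$. These are solutions
determined by $H,D,g_n$. They are locally equicontinuous by the H\"older
estimate in the proof of Theorem 2.2 of \cite{Kr}. Hence their limit $u$ is
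a solution. If $g_n\uparrow g$, then $u$ satisfies the condition in (i),
and $u\le v\le v^*\le u$. If $g_n\downarrow g$, then (ii) gives $v^*\ge u$,
while (i) applied to $v_n$ gives $v^*\le v_n$. In both cases $v^*=u$. \qed

\section{Proof of Theorem \ref{dpp}}\label{s8}

Let $A=[-2,2]$, $B=[-1,1]$, and $c=f=0$. Take a nonzero
$\varphi\in C_0^\infty((0,1))$ and consider the system
$$
dx^1_t=dt,\qquad dx^2_t=\varphi(x^1_t)\,dw^1_t,\qquad
dx^3_t=(\alpha_t-\beta_t)\,dt,\qquad dx^4_t=0.
$$
The controls enter separately, so the Isaacs condition holds. Let
$\psi\ge0$ be a smooth convex function on $\bR$ that vanishes exactly on
$[-1,1]$ and satisfies $\psi(\pm2)>1$. The set
$$
V=\{(x^1-x^2-5)^2+\psi(x^2)+(x^3)^2+(x^4-1)^2\le1\}
$$
is a smooth convex body in $\{|x|<20\}$. It meets $\{x^4=0\}$ along the
segment $\{(5+y,y,0,0):|y|\le1\}$. Put $D=\{|x|<100\}\setminus V$, and take
$g\in C_0^\infty(\{|x|<100\})$ equal to one on $V$. For starting points with
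$x^4=0$, the payoff is the probability of leaving $D$ through this segment.

{\em Step 1: the right-hand side of \eqref{DPP}.} Start from the origin. If
$\tau\le1$, the exit is through the outer sphere and $v(x_\tau)=0$.
Otherwise the state at time one is $(1,y,z,0)$ with $|z|\le3$. We claim
that at such points of $D$
$$
v(1,y,z,0)=I_{|y|\le1}.
$$
For $|y|>1$ the segment cannot be reached. Let $|y|\le1$, and put $T=4+y$
and $t_n=T(1-2^{-n})$. These times are nonrandom. Hence, against any
$\bbeta\in\bB$, the construction in part (ii) of Section \ref{s7} gives a
control with
$$
\alpha_t=-x^3_{t_n}/(t_{n+1}-t_n)\quad\text{for }t\in[t_n,t_{n+1}).
$$
This control is $A$-valued. Indeed, $|x^3_0|\le3\le T$, and if
$|x^3_{t_n}|\le T-t_n$, then $|\alpha_t|\le2$ on $[t_n,t_{n+1})$ and
$|x^3_{t_{n+1}}|\le t_{n+1}-t_n=T-t_{n+1}$. It also follows that $x^3_T=0$,
which proves the claim.

Thus the right-hand side of \eqref{DPP} is at least
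$P_0(\sup_{t\le1}|x^2_t|\le1)$. This number is positive and independent of
the controls.

{\em Step 2: the left-hand side.} Start from the origin again. The variable
$T=5+x^2_1$ is Gaussian and does not depend on the controls. The segment
can be reached only if
\begin{equation}\label{hit}
4\le T\le6\quad\text{and}\quad
Y:=\int_0^T\alpha_t\,dt=\int_0^T\beta_t\,dt.
\end{equation}
Given $\alpha_\cdot$ and $t\in(4,6)$, let $\pi_t$ be the weak limit, as
$n\to\infty$, of the conditional distributions of $Y$ given
$t-1/n<T<t$. If there is no limit, let $\pi_t$ be the unit mass at zero. By
the Lebesgue differentiation theorem, $\pi_t$ is a version of the
conditional distribution of $Y$ given $T=t$.

List the atoms of $\pi_t$ as $y_1(t),y_2(t),\dots$ in order of decreasing
mass, with atoms of equal mass taken from left to right. If there are only
finitely many, complete the list with zeros. Let $d_k(t)$ be the left
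approximate derivative of $y_k$ at $t$ if it exists and is finite, and zero
otherwise. The functions $y_k$ and $d_k$ are Borel. Define
$\bbeta_t(\alpha_\cdot)\in(0,1)$ by Cantor's diagonal rule: its $k$th
decimal digit is $4$ if that of $d_k(t)$ is $5$, and is $5$ otherwise. Then
$\bbeta_t(\alpha_\cdot)\ne d_k(t)$ for all $k$. For $t\notin(4,6)$ put
$\bbeta_t(\alpha_\cdot)=0$.

This control is nonrandom. If two controls of the first player agree up to
$t$, they have the same $\pi_s$ for $s\le t$, and hence the same responses
on $[0,t]$. So $\bbeta\in\bB$.

Put $y(t)=\int_0^t\bbeta_s(\alpha_\cdot)\,ds$. Almost every point of the
set $\{t\in(4,6):y(t)=y_k(t)\}$ is a density point of this set at which
$y'(t)=\bbeta_t(\alpha_\cdot)$. At such a point we would have
$d_k(t)=\bbeta_t(\alpha_\cdot)$, which is impossible. Hence each of these
sets has measure zero, and $\pi_t(\{y(t)\})=0$ for almost all $t$. The
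probability of \eqref{hit} is therefore
$$
\int_4^6\pi_t(\{y(t)\})\,P(T\in dt)=0.
$$
This holds for every $\alpha_\cdot\in\frA$, so that $v(0)=0$. \qed

\end{document}
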